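\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{remark}[defi]{Remark}
\newtheorem{assum}[defi]{Assumption}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{coro}[defi]{Corollary}
\newtheorem{prob}[defi]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Eff}{\operatorname{Eff}}

\begin{document}

\title[Homothetic robustness selects dominated strategies]{Homothetic robustness selects dominated consumption, investment and reinsurance strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an insurer with Epstein--Zin utility who guards against model error by Maenhout's criterion, in which the entropy penalty is proportional to continuation utility. We prove that the optimal strategy is dominated when the elasticity of intertemporal substitution (EIS) differs from one. Given any bound on the drift distortions, a single other strategy, started with less capital, gives higher utility in every model within that bound. This holds on a finite horizon, for every risk aversion, in Brownian markets with cone constraints and bounded Lipschitz path-dependent coefficients, provided that with positive probability the attainable risk premium stays away from zero near the horizon. In unconstrained markets with constant coefficients we treat all convex homothetic penalties. If the EIS is not one, the max--min criteria are the only ones that never select a dominated strategy. In these markets we also find the exact short-horizon asymptotics of the wasted capital. For an open set of parameters with risk aversion below one and EIS above one, the wasted fraction tends to one as the horizon grows, with no common bound on the distortions.
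\end{abstract}

\section{Introduction}

An insurer must decide how much to pay out, invest and reinsure without knowing the drift of its assets or of its claims. Robust control \cite{HS01,HSTW} lets an adversary distort these drifts at a cost measured by relative entropy. With time-additive utility, that cost does not depend on the strategy. A saddle-point strategy is then optimal in its worst-case model, so no competitor can beat it in all models at once. This property, admissibility in the sense of statistical decision theory, is a basic argument in favour of robust rules; see \cite{HSTW,HS22}.

A constant entropy penalty does not scale with wealth. Maenhout \cite{Mae} restored homotheticity by multiplying the penalty by continuation utility, and his criterion is now standard in portfolio choice and insurance; see for instance \cite{CPW,GS,PZ}. Dadzie, Kuissi-Kamdem and Ndengo \cite{DKN} combine it with Epstein--Zin utility to obtain consumption, investment and reinsurance rules for an insurer who distrusts its model. Guo, Li and Zhou \cite{GLZ} extend that problem to a stochastic drift. These papers look for a strategy that performs well whichever model is true. We ask whether the strategy selected by the criterion passes the weakest test of this kind: is there another strategy that does better in every model?

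There are earlier reasons for doubt. Pathak \cite{Pat} argued that the scaling breaks the link with max--min expected utility. Maenhout \cite{Mae} and Skiadas \cite{Ski} showed that it turns ambiguity aversion into additional Epstein--Zin risk aversion. Bommier, Kochov and Le Grand \cite{BKL} showed in discrete time that Epstein--Zin preferences generally violate state-by-state monotonicity and can lead to dominated saving. They also tied monotonicity to translation invariance; see also \cite{MPS}. These are the closest results known to us. They do not answer the question above, because a preference that is not monotone may still select an undominated optimum (Proposition~\ref{p:path} gives an example). Moreover, we keep the insurer's own Epstein--Zin utility as the yardstick within each model, so any failure is due to the treatment of ambiguity alone.

In the present paper we show that the test fails. Let $\gamma$ be the risk aversion and $\psi\ne1$ the EIS, and let the horizon $T$ be finite.
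\begin{itemize}
\item[(1)] Maenhout's optimal strategy is dominated on every family of uniformly bounded adapted distortions, for every $\gamma>0$ (Theorem~\ref{t:main}). The market may be incomplete and non-Markovian. We need bounded coefficients, a regularity condition that holds when they are Lipschitz, and a risk premium that does not vanish near $T$. In a complete market the last condition can be replaced by the necessary one that the worst-case model differs from the reference model.
\item[(2)] In unconstrained markets with constant coefficients, such as that of \cite{DKN}, a convex homothetic penalty selects a dominated strategy exactly when the worst-case model carries a positive penalty (Theorem~\ref{t:const}). Only max--min criteria, as in \cite{CE}, always avoid this (Corollary~\ref{c:maxmin}).
\item[(3)] In the same markets, the wasted fraction of capital is asymptotic to an explicit multiple of $T^3$ as $T\to0$. On an explicit range of parameters with $\gamma<1<\psi$ it tends to one as $T\to\infty$. For deterministic distortions there is such a range for every $\gamma$ when $\psi>1$ (Theorem~\ref{t:long}).
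\end{itemize}
We describe the robust optimum by quadratic backward stochastic differential equations (BSDEs), as in \cite{HIM,Xing}. Measuring inefficiency by wasted capital is an idea of Dybvig \cite{Dyb}, who used it for a different notion of dominance. The main new step is Lemma~\ref{l:key}, which compares two strategies under all bounded adapted distortions simultaneously.

Section~\ref{s:model} sets up the model and the problem. Section~\ref{s:main} states the results, Section~\ref{s:num} illustrates them, and Section~\ref{s:concl} concludes. The proofs are in the appendices.

\section{Model and problem formulation}\label{s:model}

\subsection{Probability setting and wealth process}
Let $B$ be the canonical $d$-dimensional Brownian motion on $[0,T]$ under $\PP$, with its augmented filtration $(\mathcal F_t)$, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. A predictable process $b$ is in BMO if $\E_\tau\int_\tau^T|b_t|^2\dd t$ is bounded uniformly over stopping times $\tau$. In that case $\PP^b$ denotes the probability with density $\mathcal E(\int b\cdot\dd B)_T$, and $\E^b$ its expectation.

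The interest rate $r$ and the market price of risk $\eta\in\R^d$ are bounded and predictable. Let $\mathcal C\subset\R^d$ be a closed convex cone and $\Pi$ the projection onto it. A \emph{strategy} is a predictable pair $s=(k,\pi)$, consisting of a payout rate $k>0$ and an exposure $\pi\in\mathcal C$, with $\log k$ and $\pi$ bounded. Wealth and consumption are given by
\begin{equation}\label{e:X}
\dd X_t=X_t\big[(r_t+\pi_t\cdot\eta_t-k_t)\dd t+\pi_t\cdot\dd B_t\big],\quad X_0=x>0,\qquad c_t=k_tX_t\ \ (t<T),\quad c_T=X_T .
\end{equation}
We call $c$ a \emph{plan} and $x$ its \emph{cost}. We speak of a \emph{constant market} if $r$ and $\eta$ are constant and $\mathcal C=\R^d$.

The insurer of \cite{DKN} holds a stock, retains a proportion of diffusive claims and owes a constant amount at $T$. Deduct from its surplus the present values of that liability and of the net cost of full reinsurance. The remainder satisfies \eqref{e:X} in a constant market with $d=2$, and $X\pi$ is an invertible linear function of the stock holding and the retention. Non-negative retention, a ban on short sales and untraded risk factors can all be expressed through $\mathcal C$.

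\subsection{The problem of an ambiguity-averse insurer}
A \emph{model} is a bounded predictable distortion $\xi\in\R^d$. It stands for the probability $\mathbb Q^\xi=\PP^{-\xi}$, under which $B^\xi=B+\int\xi\,\dd t$ is a Brownian motion. Let $\M_\infty$ be the set of all models, $\M_K$ the set of those with $|\xi|\le K$, and $\M_{\det}$ the set of deterministic ones.

Fix $\delta,\gamma,\psi>0$ and put
\[
p=1-\gamma,\qquad \rho=1-\frac1\psi,\qquad F(u)=\delta\,\frac{e^{\rho u}-1}{\rho}\quad(F(u)=\delta u\text{ if }\psi=1).
\]
Given a strategy, a model and a bounded predictable process $a$, consider the equation
\begin{equation}\label{e:U}
\dd\log U_t=-\Big[F\Big(\log\frac{c_t}{U_t}\Big)+\frac p2|\vartheta_t|^2+a_t\Big]\dd t+\vartheta_t\cdot\dd B^\xi_t,\qquad U_T=c_T .
\end{equation}
With $U=Xe^Y$ and $\vartheta=\pi+Z$, it becomes
\begin{gather}
\dd Y_t=-\big[g_t(k_t,\pi_t,\xi_t,Y_t,Z_t)+a_t\big]\dd t+Z_t\cdot\dd B_t,\qquad Y_T=0,\label{e:Y}\\
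g_t(k,\pi,\xi,y,z)=F(\log k-y)-k+r_t+\pi\cdot\eta_t-\frac12|\pi|^2+\frac p2|\pi+z|^2-\xi\cdot(\pi+z).\notag
\end{gather}

\begin{prop}\label{p:wp}
Equation \eqref{e:Y} has a unique solution with $Y$ bounded. Moreover $Z$ is in BMO and
\begin{equation}\label{e:apriori}
|Y_t|\le C(T-t),\qquad \E_t\int_t^T|Z_u|^2\dd u\le C(T-t)^2 ,
\end{equation}
where $C$ depends only on $\delta,\gamma,\psi$ and on bounds for $T,r,\eta,\log k,\pi,\xi,a$.
\end{prop}
\begin{proof}See Appendix~\ref{a:A}.\end{proof}

For $a=0$ we write $U^{s,\xi}$ and $(Y^{s,\xi},Z^{s,\xi})$. Thus $U^{s,\xi}$ is the Epstein--Zin utility of $s$, in units of consumption, \emph{when the model $\xi$ is true}.

A \emph{penalty} is a convex lower semicontinuous function $\alpha:\R^d\to[0,\infty]$ with $\alpha(0)=0$. If $\alpha(\xi)$ is bounded, let $W^{s,\xi}$ be the solution of \eqref{e:U} with $a=\alpha(\xi)$. The robust problem is
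\begin{equation}\label{e:rob}
\sup_s\ \inf_{\xi:\ \alpha(\xi)\text{ bounded}}W_0^{s,\xi}.
\end{equation}
\emph{Maenhout's penalty} is $\alpha(\xi)=|\xi|^2/(2\Phi)$ with $\Phi>0$, and we then put $\Gamma=\gamma+\Phi$. To recognise the usual formulation, let $\gamma,\psi\ne1$, $\theta=p/\rho$ and $V_t=e^{-\delta\theta t}(W^{s,\xi}_t)^p/p$. It\^o's formula gives
\[
V_t=\E_t^{\mathbb Q^\xi}\Big[e^{-\delta\theta T}\frac{c_T^{p}}{p}+\int_t^T\Big(\delta e^{-\delta u}\frac{c_u^{\rho}}{\rho}(pV_u)^{1-1/\theta}+\frac{|\xi_u|^2}{2\Phi}\,pV_u\Big)\dd u\Big],
\]
which is the criterion of \cite{DKN}. The case $\gamma\psi=1$ is time-additive.

\begin{assum}\label{as}
There are a strategy $\hat s=(\hat k,\hat\pi)$ and a model $\hat\xi$, with $\hat\alpha:=\alpha(\hat\xi)$ bounded, such that the solution $(\hat Y,\hat Z)$ of \eqref{e:Y} for $(\hat s,\hat\xi,\hat\alpha)$ has the following properties. The process $\hat Z$ is bounded, and $\dd t\otimes\dd\PP$-a.e.\ the pair $(\hat s_t,\hat\xi_t)$ is a saddle point of $g_t(k,\pi,\xi,\hat Y_t,\hat Z_t)+\alpha(\xi)$, maximised over $(k,\pi)\in(0,\infty)\times\mathcal C$ and minimised over $\xi\in\R^d$.
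\end{assum}

\begin{prop}\label{p:ver}
Under Assumption~\ref{as}, $(\hat s,\hat\xi)$ is a saddle point of $W_0$ and $\hat s$ is the unique solution of \eqref{e:rob}. The assumption holds
\begin{itemize}
\item[(a)] for every penalty, in a constant market;
\item[(b)] for Maenhout's penalty and every $\mathcal C$, if $r_t$ and $\eta_t$ are Lipschitz functions of the path of $B$ in the supremum norm, uniformly in $t$.
\end{itemize}
\end{prop}
\begin{proof}See Appendix~\ref{a:A}.\end{proof}

Put $\hat\vartheta=\hat\pi+\hat Z$. The first-order conditions give
\begin{equation}\label{e:foc}
\hat k=\delta e^{\rho(\log\hat k-\hat Y)}=\delta^\psi e^{(1-\psi)\hat Y},\qquad v\cdot(\eta-\hat\pi+p\hat\vartheta-\hat\xi)=0 .
\end{equation}
The second identity holds for $v=\hat\pi$, and for every $v$ if $\mathcal C=\R^d$. For Maenhout's penalty,
\begin{equation}\label{e:mae}
\hat\xi=\Phi\hat\vartheta,\qquad\hat\alpha=\frac\Phi2|\hat\vartheta|^2,\qquad\Gamma\hat\pi=\Pi\big(\eta+(1-\Gamma)\hat Z\big).
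\end{equation}
In a constant market $\hat Z=0$, the vector $\hat\xi$ minimises $|\eta-\xi|^2/(2\gamma)+\alpha(\xi)$, and $\hat\pi=(\eta-\hat\xi)/\gamma$. For $\psi\neq1$ define
\[
\beta=\frac\delta\rho,\qquad m_*=r+\frac\gamma2|\hat\pi|^2,\qquad\hat m=m_*+\hat\alpha .
\]
Then
\begin{equation}\label{e:expl}
\hat Y=\frac{\log P_{\hat m}}{\psi-1},\quad\hat k=\frac{\delta^\psi}{P_{\hat m}},\quad\text{where }\ P_m(t)=e^{(\psi-1)(m-\beta)(T-t)}+\delta^\psi\int_0^{T-t}e^{(\psi-1)(m-\beta)u}\dd u .
\end{equation}

\begin{remark}
For Maenhout's penalty we find $\hat\xi=\Phi\eta/\Gamma$, as in \cite{DKN}. Our payout is $\delta^\psi e^{-\psi\hat Y}W$, whereas theirs is $\delta^\psi W$. Their verification argument treats the initial value of an auxiliary BSDE as common to all strategies, although its generator contains the controlled wealth. We therefore rely on Proposition~\ref{p:ver} and not on their formulas.
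\end{remark}

\begin{defi}
The efficiency of $\hat s$ on a family $\M$ of models is
\[
\Eff(\M)=\inf_s\ \sup_{\xi\in\M}\ \frac{U_0^{\hat s,\xi}}{U_0^{s,\xi}}\in[0,1].
\]
We say that $\hat s$ is dominated on $\M$ if $\Eff(\M)<1$.
\end{defi}

Utility is proportional to $x$. Hence $\Eff(\M)$ is the infimum of the fractions of the capital with which a single strategy can match $\hat s$ in every model of $\M$. The competitor is not told which model is true. Enlarging $\M$ increases the efficiency and makes domination harder.

\begin{prob}
Determine when the robust optimal strategy is dominated, and how much capital it wastes.
\end{prob}

\section{Solution to the dominance problem}\label{s:main}

The following theorem is the main result of the paper.

\begin{thm}\label{t:main}
Consider Maenhout's penalty with any $\gamma,\Phi>0$ and $\psi\ne1$, and let Assumption~\ref{as} hold. Suppose that either
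\begin{itemize}
\item[(i)] $\liminf_{t\uparrow T}|\Pi\eta_t|>0$ with positive probability, or
\item[(ii)] $\mathcal C=\R^d$ and $\hat\xi$ does not vanish $\dd t\otimes\dd\PP$-a.e.
\end{itemize}
Then for every $K<\infty$ there are a strategy $s$ and a number $\epsilon>0$ such that
\[
U_0^{s,\xi}\ge(1+\epsilon)\,U_0^{\hat s,\xi}\qquad\text{for all }\xi\in\M_K .
\]
\end{thm}

For large $K$, the family $\M_K$ contains both the reference model and the insurer's own worst-case model. The theorem shows that $\hat s$ is not a best response to any of these models, nor to any prior over them. More generally, it is not optimal for any criterion that strictly prefers a uniform improvement of $(U_0^{s,\xi})_{\xi\in\M_K}$. Case (ii) allows the risk premium to vanish long before $T$, so the phenomenon is not confined to the terminal date. Its hypothesis on $\hat\xi$ is necessary: if $\hat\xi=0$, then $\hat s$ is optimal under $\PP$ by Proposition~\ref{p:ver}.

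In a constant market we can treat every penalty and identify the leading term of the loss.

\begin{thm}\label{t:const}
Consider a constant market, any penalty, and $|\hat\xi|\le K<\infty$. Then $\hat s$ is dominated on $\M_K$ if and only if $\psi\ne1$ and $\alpha(\hat\xi)>0$. In that case,
\begin{equation}\label{e:short}
1-\Eff(\M_K)\ \sim\ 1-\Eff(\{\hat\xi\})\ \sim\ \frac{(\psi-1)^2}{6\psi}\,\delta^\psi\,\alpha(\hat\xi)^2\,T^3\qquad\text{as }T\to0 .
\end{equation}
\end{thm}

So, to leading order, everything that $\hat s$ loses in its worst-case model can be recovered in all models of $\M_K$ at once.

\begin{coro}\label{c:maxmin}
Let $\psi\ne1$. For a penalty $\alpha$ the following are equivalent.
\begin{itemize}
\item[(i)] In every constant market, $\hat s$ is undominated on $\M_K$ for some $K<\infty$.
\item[(ii)] $\alpha$ takes only the values $0$ and $\infty$, so that \eqref{e:rob} is a max--min criterion.
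\end{itemize}
\end{coro}

On long horizons almost all of the capital can be wasted.

\begin{thm}\label{t:long}
Consider Maenhout's penalty in a constant market with $\eta\ne0$, and let $\psi>1$. Thus $m_*=r+\gamma|\eta|^2/(2\Gamma^2)$ and $\hat m=r+|\eta|^2/(2\Gamma)$.
\begin{itemize}
\item[(a)] If $m_*<\beta<\hat m$, then $\Eff(\M_{\det})\to0$ exponentially fast as $T\to\infty$. If $\beta\notin[m_*,\hat m]$, then $\inf_T\Eff(\M_{\det})>0$.
\item[(b)] If $\gamma<1$ and $r+|\eta|^2/(2\Gamma^2)<\beta<\hat m$, then $\Eff(\M_\infty)\to0$ exponentially fast as $T\to\infty$.
\end{itemize}
\end{thm}

The interval in (b) is non-empty exactly when $\gamma+\Phi>1$. The competitors in Theorems~\ref{t:const} and~\ref{t:long} have exposures that are non-negative multiples of $\hat\pi$. They therefore respect every sign constraint on investment and retention that $\hat s$ respects.

For time-additive utility we can also decide whether one competitor wins under all equivalent measures, that is, on almost every path. Let $\mu$ be the measure $\delta\,\dd t$ on $[0,T)$ plus a unit mass at $T$. In the next statement only, a competitor is any positive progressively measurable process $c$. Its cost is $\E[\int_0^TH_tc_t\dd t+H_Tc_T]$, where $H_t=e^{-rt}\mathcal E(-\eta\cdot B)_t$.

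\begin{prop}\label{p:path}
Consider Maenhout's penalty in a constant market with $\eta\ne0$, and let $\psi=1/\gamma\ne1$. Let $\hat c$ be the plan of $\hat s$. There is a competitor of cost less than $x$ with
\[
\int_{[0,T]}e^{-\delta t}\frac{c_t^{1-\gamma}}{1-\gamma}\,\mu(\dd t)\ \ge\ \int_{[0,T]}e^{-\delta t}\frac{\hat c_t^{\,1-\gamma}}{1-\gamma}\,\mu(\dd t)\qquad\text{a.s.}
\]
if and only if $\gamma<1$.
\end{prop}

In particular, Theorem~\ref{t:main} cannot hold in general without some restriction on the models.

Theorem~\ref{t:long} and Proposition~\ref{p:path} are proved in Appendix~\ref{a:C}. The other results are deduced in Appendix~\ref{a:B} from two lemmas, which we now state. In both, Assumption~\ref{as} holds, $\psi\ne1$ and $K\ge\|\hat\xi\|_\infty$.

Let $v=\hat\pi$; if $\mathcal C=\R^d$ we also allow $v=\hat\vartheta$. For $\lambda_t=\int_0^t\dot\lambda_u\dd u$, with $\dot\lambda\ge0$ bounded and predictable, define the strategy
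\begin{equation}\label{e:pert}
s^\lambda=\Big(\hat k\exp\Big(\frac{\dot\lambda}{\rho\hat k}\Big),\ \hat\pi+\lambda v\Big).
\end{equation}
The change of payout gains in models with poor prospects, and the additional exposure gains in models with good prospects. The two changes are sized so that their dependence on the model cancels to first order. What remains is the gain $\lambda\hat\alpha$.

\begin{lemm}\label{l:key}
For every $\varepsilon\in(0,1)$ there are $A,\lambda^*>0$ with the following property. Suppose that $\lambda,\dot\lambda\le\lambda^*$ and that $\lambda_{t_0}=0$ for some fixed $t_0\in[0,T)$. Let $\xi\in\M_K$ and $\Delta=Y^{\hat s,\xi}-\hat Y$. Then
\begin{equation}\label{e:key}
Y_{t_0}^{s^\lambda,\xi}-Y_{t_0}^{\hat s,\xi}\ \ge\ \E^b_{t_0}\int_{t_0}^Te^{-\int_{t_0}^t\kappa_u\dd u}\,\ell_t\,\dd t
\end{equation}
for some predictable $\kappa,b$ with $0\le\kappa\le A$ and $\E_t\int_t^T|b_u|^2\dd u\le A(T-t)$, where
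\begin{align*}
\ell={}&\lambda\Big(\hat\alpha-\varepsilon\big(\hat\alpha+|\hat\vartheta|^2+|v|^2\big)-2K|\hat\vartheta-v|\Big)+(\dot\lambda-A\lambda)\Delta^2\\
&-\frac{\dot\lambda^2}{2\psi\rho^2\hat k}-A\big(\dot\lambda^2|\Delta|+\dot\lambda^3+\lambda\dot\lambda+\lambda^2\big).
\end{align*}
The constants depend only on $\varepsilon,K,\delta,\gamma,\psi$ and on bounds for $T,r,\eta,\hat Y,\hat Z,\hat\pi,\hat\alpha$.
\end{lemm}

\begin{lemm}\label{l:end}
Fix $\alpha_0>0$. Let $t_0=T-\tau\ge0$, $G\in\mathcal F_{t_0}$, $v=\hat\pi$ and $\lambda=\mathbf 1_G\Lambda$, where
\[
\Lambda_t=\psi\rho^2\delta^\psi\alpha_0\int_{t_0}^{t\vee t_0}(T-u)\,\dd u,\qquad\text{so that}\quad\int_{t_0}^T\Lambda_t\dd t=\frac13\psi\rho^2\delta^\psi\alpha_0\tau^3 .
\]
Then, as $\tau\to0$,
\[
Y_{t_0}^{s^\lambda,\xi}-Y_{t_0}^{\hat s,\xi}\ \ge\ \mathbf 1_G\Big(\E_{t_0}\int_{t_0}^T\Lambda_t\Big(\hat\alpha_t-\frac{\alpha_0}2\Big)\dd t-o(\tau^3)\Big).
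\]
The error is deterministic and uniform in $\xi\in\M_K$ and in $G$. It is also uniform in $T$ as long as the bounds listed in Lemma~\ref{l:key} stay fixed.
\end{lemm}

\section{Numerical illustration}\label{s:num}

The cause of the loss is easy to see in a constant market with Maenhout's penalty. In a constant model $\xi$, the exposure $\hat\pi$ earns the certainty-equivalent return $r+\hat\pi\cdot(\eta-\xi)-\frac\gamma2|\hat\pi|^2$. This equals $m_*$ at $\xi=\hat\xi$ and $\hat m$ at $\xi=\hat\xi/2$. By \eqref{e:expl}, the insurer invests and reinsures as if the distortion were $\hat\xi$, but pays out as if it were $\hat\xi/2$. The mismatch is harmless when $\psi=1$, because the payout rate then does not depend on returns.

Take the parameters of \cite[Table 1]{DKN}, among them $r=0.05$, $\delta=0.08$, $\gamma=5$, $\psi=1.5$ and $\Phi=2$. The stock and surplus equations of that paper give $\eta\approx(0.160,0.799)$. Hence
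\[
m_*\approx0.0839,\qquad\hat m\approx0.0975,\qquad\hat\alpha\approx0.0136 .
\]
The strategy is dominated on every horizon. The leading term in \eqref{e:short} is about $1.2\times10^{-7}\,T^3$, which extrapolates to roughly one basis point at $T=10$. For this calibration the loss is therefore small.

The window of Theorem~\ref{t:long}(a) is approximately $0.0280<\delta<0.0325$. So with $\delta=0.03$, and all other parameters unchanged, the efficiency on $\M_{\det}$ tends to zero. The decay rate supplied by the proof is only about $2.5\times10^{-4}$ per year. The theorem thus excludes a guarantee that is uniform in the horizon, but it does not predict large losses over a few decades.

\section{Conclusion}\label{s:concl}

Under the hypotheses of Theorem~\ref{t:main}, scaling the entropy penalty by continuation utility produces a strategy that can be improved in all models of any bounded family at once. The strategy remains optimal for an insurer who trusts the reference model and has risk aversion $\gamma+\Phi$. It is not an efficient response to model uncertainty for an insurer with risk aversion $\gamma$. These two readings of Maenhout's criterion, often used interchangeably, are therefore not equivalent as advice.

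In a constant market there is a simple remedy: keep $\hat\pi$ and replace $\hat m$ by $m_*$ in \eqref{e:expl}. The resulting strategy is optimal in the model $\hat\xi$, and so it is undominated on every family containing that model. Unbounded coefficients, jumps and an infinite horizon are not covered by our proofs.

\appendix

\section{Proof of Propositions \ref{p:wp} and \ref{p:ver}}\label{a:A}

We use two published results.
\begin{itemize}
\item A BSDE with bounded terminal value, whose generator is continuous in $(y,z)$ and bounded in absolute value by $C(1+|z|^2)$, has a solution with $Y$ bounded \cite{Kob}.
\item If $b$ is in BMO, then $\PP^b$ is a probability equivalent to $\PP$. Every BMO process remains in BMO under $\PP^b$, with a norm controlled by the two original norms \cite{Kaz}.
\end{itemize}
For any bounded solution of a BSDE as in the first item, It\^o's formula for $e^{4CY}$ shows that $Z$ is in BMO, with a norm controlled by $C$, $T$ and $\|Y\|_\infty$. Below, $C$ denotes a constant that may change from line to line.

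\begin{lemm}\label{l:lin}
Let $b$ be in BMO.
\begin{itemize}
\item[(i)] Suppose $\dd D=-(R-\kappa D+b\cdot\nu)\dd t+\nu\cdot\dd B$, with $\kappa$ bounded and $\nu$ in BMO. Then, for $t\le t'$,
\[
D_t=\E^b_t\Big[e^{-\int_t^{t'}\kappa}D_{t'}+\int_t^{t'}e^{-\int_t^u\kappa}R_u\dd u\Big].
\]
\item[(ii)] Let $Q\ge0$ be bounded with $\E Q>0$. Then $\E^bQ$ has a positive lower bound that depends only on $Q$ and on a bound for $\E\int_0^T|b|^2\dd t$.
\item[(iii)] For bounded $Q$, we have $|\E_t^bQ-\E_tQ|\le\|Q\|_\infty\big(\E_t\int_t^T|b|^2\dd u\big)^{1/2}$.
\end{itemize}
\end{lemm}
\begin{proof}
In (i), the expression in brackets differs from $D_t$ by the increment of a BMO martingale under $\PP^b$. For (ii), let $L=\dd\PP^b/\dd\PP$. Jensen's inequality gives $\E[QL]\ge\E Q\exp(\E[Q\log L]/\E Q)$, and $\E|\log L|$ is controlled by $\E\int|b|^2\dd t$. Part (iii) is Pinsker's inequality, since the conditional entropy of $\PP$ relative to $\PP^b$ equals $\frac12\E_t\int_t^T|b|^2\dd u$.
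\end{proof}

We apply (i) through the identity
\begin{equation}\label{e:lin}
g(k,\pi,\xi,y',z')-g(k,\pi,\xi,y,z)=-\kappa(y'-y)+b\cdot(z'-z),\qquad b=p\Big(\pi+\frac{z+z'}2\Big)-\xi .
\end{equation}
Here $\kappa\ge0$ is a difference quotient of $F$, and it is bounded when $\log k,y,y'$ are bounded.

\begin{proof}[Proof of Proposition~\ref{p:wp}]
Let $M$ be a bound for $|g(k,\pi,\xi,0,0)+a|$. Replace $y$ in the generator by its projection onto $[-MT,MT]$. The modified equation has a bounded solution, with $Z$ in BMO. Its generator is still non-increasing in $y$, so linearising around $(0,0)$ and using Lemma~\ref{l:lin}(i) gives $|Y_t|\le M(T-t)$. The projection is therefore inactive. Uniqueness follows from \eqref{e:lin} and the same lemma.

Put $I_t=\E_t\int_t^T|Z|^2\dd u$. It\^o's formula for $Y^2$ gives $I_t\le C(T-t)(T-t+I_t)$. This proves the second bound in \eqref{e:apriori} when $T-t$ is small. For the remaining $t$ it follows from the BMO bound.
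\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:ver}]
Compare \eqref{e:Y} for $(s,\hat\xi)$, and then for $(\hat s,\xi)$, with the equation of $\hat Y$. The saddle inequalities give the sign of $R$ in Lemma~\ref{l:lin}(i), so
\[
W_0^{s,\hat\xi}\le W_0^{\hat s,\hat\xi}\le W_0^{\hat s,\xi}.
\]
Since $g$ is strictly concave in $(k,\pi)$, the first inequality is strict unless $s=\hat s$ a.e. This proves the first assertion.

Put $\Psi(y)=\max_{k>0}\{F(\log k-y)-k\}$. This is a smooth decreasing function, and the maximum is attained at $k=\delta^\psi e^{(1-\psi)y}$.

(a) At $z=0$, the part of $g+\alpha$ that involves $(\pi,\xi)$ is $\pi\cdot(\eta-\xi)-\frac\gamma2|\pi|^2+\alpha(\xi)$. The minimiser $\hat\xi$ of $|\eta-\xi|^2/(2\gamma)+\alpha(\xi)$ satisfies $\hat\pi=(\eta-\hat\xi)/\gamma\in\partial\alpha(\hat\xi)$, so $(\hat\pi,\hat\xi)$ is a saddle point. Take $\hat Z=0$ and let $\hat Y$ solve
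\[
-\dot y=\Psi(y)+r+\frac\gamma2|\hat\pi|^2+\hat\alpha,\qquad y(T)=0 .
\]
The solution is global because $\Psi$ is decreasing. For $\psi\ne1$ the equation is linear in $e^{(\psi-1)y}$, which gives \eqref{e:expl}.

(b) The pointwise saddle point is given by \eqref{e:foc} and \eqref{e:mae}, and its value is
\[
\hat g_t(y,z)=\Psi(y)+r_t+\frac1{2\Gamma}\big|\Pi(\eta_t+(1-\Gamma)z)\big|^2+\frac{1-\Gamma}2|z|^2 .
\]
As in the previous proof, the BSDE with generator $\hat g$ and terminal value $0$ has a bounded solution $\hat Y$, with $\hat Z$ in BMO. It remains to show that $\hat Z$ is bounded.

Fix $t<t'$ and $e\in\R^d$, and shift the Brownian path by the function $u\mapsto e\,(u\wedge t'-t)^+/(t'-t)$. The shift preserves null sets and the increments of $B$ after $t'$. On $[t',T]$ the shifted pair therefore solves the same BSDE with a generator changed by at most $C|e|(1+|z|)$. By linearisation, Lemma~\ref{l:lin}(i) and the BMO bounds, the shift changes $\hat Y_{t'}$ by at most $C|e|$. Differentiating the Cameron--Martin formula at $e=0$ gives
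\[
C(t'-t)\ \ge\ \big|\E_t[\hat Y_{t'}(B_{t'}-B_t)]\big|=\Big|\E_t\int_t^{t'}\big(\hat Z_u-(B_u-B_t)\,\hat g_u(\hat Y_u,\hat Z_u)\big)\dd u\Big| .
\]
Divide by $t'-t$ and use this on the intervals of the dyadic partitions of $[0,T]$. The conditional averages of $\hat Z$ converge to $\hat Z$ in $L^2(\dd t\otimes\dd\PP)$. Those of the second term tend to zero in $L^1(\dd t\otimes\dd\PP)$, because $\int_0^T|\hat g|\dd u$ is square integrable and the modulus of continuity of $B$ tends to zero in $L^2$. Hence $|\hat Z|\le C$.
\end{proof}

\section{Proof of Lemmas \ref{l:key} and \ref{l:end}, Theorems \ref{t:main} and \ref{t:const}, and Corollary \ref{c:maxmin}}\label{a:B}

\begin{proof}[Proof of Lemma~\ref{l:key}]
Write $(Y,Z)=(Y^{\hat s,\xi},Z^{\hat s,\xi})$, $\nu=Z-\hat Z$ and $h(u)=(e^{-\rho u}-1)/\rho$. By Proposition~\ref{p:wp}, there is a constant $L$ with $|\Delta|\le L$ for all $\xi\in\M_K$. By \eqref{e:foc},
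\begin{equation}\label{e:Delta}
\dd\Delta=-\Big[\hat kh(\Delta)+(p\hat\vartheta-\xi)\cdot\nu+\frac p2|\nu|^2-(\xi-\hat\xi)\cdot\hat\vartheta-\hat\alpha\Big]\dd t+\nu\cdot\dd B,\qquad\Delta_T=0 .
\end{equation}

\emph{Step 1: a test process.} Let $\varphi$ solve
\[
\varphi''+p\varphi'=N,\qquad\varphi(0)=0,\quad\varphi'(0)=1 .
\]
The function $h+\varphi$ and its derivative vanish at $0$, and its second derivative is $\rho e^{-\rho u}+(N-p)e^{-pu}$. We can thus fix $N>p^2/\varepsilon$ so large that
\begin{equation}\label{e:conv}
h(u)+\varphi(u)\ge u^2\qquad\text{for }|u|\le L .
\end{equation}
From now on $h$, $\varphi$ and their derivatives are evaluated at $\Delta$. Put
\[
\bar Y=Y+\lambda\varphi,\qquad\bar Z=Z+\lambda\varphi'\nu .
\]
Then $\bar Y_T=0$ and $\bar Y_{t_0}=Y_{t_0}$. By It\^o's formula, $\dd\bar Y=-[g(s^\lambda,\xi,\bar Y,\bar Z)-R]\dd t+\bar Z\cdot\dd B$, where
\begin{equation}\label{e:R}
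R=g(s^\lambda,\xi,\bar Y,\bar Z)-g(\hat s,\xi,Y,Z)+\dot\lambda\varphi+\lambda\varphi'\,d_\Delta+\frac12\lambda\varphi''|\nu|^2
\end{equation}
and $d_\Delta$ is the drift in \eqref{e:Delta}.

We shall take $\lambda^*\le1$. Then Lemma~\ref{l:lin}(i) and \eqref{e:lin}, applied to $Y^{s^\lambda,\xi}-\bar Y$, give \eqref{e:key} as an equality with $R$ in place of $\ell$. The stated bounds on $\kappa$ and $b$ follow from \eqref{e:apriori}. It remains to prove that $R\ge\ell$.

\emph{Step 2: expansion of $R$.} Put $w=\dot\lambda/(\rho\hat k)$ and $E=\dot\lambda^2|\Delta|+\dot\lambda^3+\lambda\dot\lambda+\lambda^2$. By \eqref{e:foc}, the terms $F(\log k-y)-k$ contribute to the difference of generators in \eqref{e:R} the amount
\[
\hat k\Big[e^{-\rho\Delta}\,\frac{e^{\rho(w-\lambda\varphi)}-1}\rho-(e^w-1)\Big]
=\dot\lambda h-\lambda\hat k\varphi e^{-\rho\Delta}-\frac{\dot\lambda^2}{2\psi\rho^2\hat k}+O(E).
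\]
Here we used Taylor's formula and $\rho-1=-1/\psi$. The other terms of $g$ contribute
\[
\lambda v\cdot(\eta-\hat\pi)+\lambda\big(p\hat\vartheta+p\nu-\xi\big)\cdot(v+\varphi'\nu)-\frac{\lambda^2}2|v|^2+\frac{p\lambda^2}2|v+\varphi'\nu|^2 .
\]
By the second identity in \eqref{e:foc}, this equals
\[
\lambda v\cdot\big(p\nu-(\xi-\hat\xi)\big)+\lambda\varphi'\big((p\hat\vartheta-\xi)\cdot\nu+p|\nu|^2\big)+O\big(\lambda^2(1+|\nu|^2)\big).
\]
Insert both expressions and \eqref{e:Delta} into \eqref{e:R}. The terms in $(p\hat\vartheta-\xi)\cdot\nu$ cancel. Using $\varphi''+p\varphi'=N$, we obtain
\begin{align*}
R={}&\dot\lambda(h+\varphi)-\frac{\dot\lambda^2}{2\psi\rho^2\hat k}+O\big(E+\lambda^2|\nu|^2\big)\\
&+\lambda\Big[\varphi'\hat\alpha+\frac N2|\nu|^2+pv\cdot\nu+(\xi-\hat\xi)\cdot(\varphi'\hat\vartheta-v)-\hat k\big(\varphi e^{-\rho\Delta}+\varphi'h\big)\Big].
\end{align*}

\emph{Step 3: the lower bound.} The first term is at least $\dot\lambda\Delta^2$, by \eqref{e:conv}. By the choice of $N$,
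\[
pv\cdot\nu\ge-\frac N4|\nu|^2-\varepsilon|v|^2 .
\]
The remaining $\frac N4\lambda|\nu|^2$ absorbs $O(\lambda^2|\nu|^2)$ if $\lambda^*$ is small. Next, $|\varphi'-1|\le C|\Delta|$ and $|\xi-\hat\xi|\le2K$. Since $\hat\alpha$ is bounded, Young's inequality gives
\[
\varphi'\hat\alpha+(\xi-\hat\xi)\cdot(\varphi'\hat\vartheta-v)\ \ge\ \hat\alpha-\varepsilon\big(\hat\alpha+|\hat\vartheta|^2\big)-2K|\hat\vartheta-v|-C\Delta^2 .
\]
Finally, the function $\varphi(u)e^{-\rho u}+\varphi'(u)h(u)$ and its derivative vanish at $0$, so it is $O(u^2)$ on $[-L,L]$. Hence $R\ge\ell$ for $A$ large enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:end}]
Fix $\varepsilon$. On $[t_0,T]$ we have $\dot\lambda=O(\tau)$ and $\lambda=O(\tau^2)$, so Lemma~\ref{l:key} applies for small $\tau$. Off $G$ we have $\ell=0$. By \eqref{e:apriori}, $\Delta=O(\tau)$ and $\hat k=\delta^\psi+O(\tau)$. Since $\hat\vartheta-v=\hat Z$, on $G$ we get
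\[
\ell\ \ge\ \Lambda\hat\alpha-\frac{\dot\Lambda^2}{2\psi\rho^2\delta^\psi}-2K\Lambda|\hat Z|-C_0\varepsilon\tau^2-O(\tau^3),
\]
where $C_0$ does not depend on $\varepsilon$.

Also $|\ell|=O(\tau^2)$. Dropping the discount factor in \eqref{e:key} therefore costs $O(\tau^4)$, and replacing $\E^b_{t_0}$ by $\E_{t_0}$ costs $O(\tau^{7/2})$ by Lemma~\ref{l:lin}(iii). By \eqref{e:apriori} and the Cauchy--Schwarz inequality,
\begin{equation}\label{e:Zsmall}
\E_{t_0}\int_{t_0}^T\Lambda_t|\hat Z_t|\,\dd t=O(\tau^{7/2}).
\end{equation}
A direct computation gives $\int_{t_0}^T\dot\Lambda^2/(2\psi\rho^2\delta^\psi)\,\dd t=\frac{\alpha_0}2\int_{t_0}^T\Lambda\,\dd t$. The claim thus holds with error $C_0\varepsilon\tau^3+O(\tau^{7/2})$. The strategy $s^\lambda$ does not depend on $\varepsilon$, and $\varepsilon$ is arbitrary, so the error is $o(\tau^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
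We may assume $K\ge\|\hat\xi\|_\infty$. We must bound $Y_0^{s,\xi}-Y_0^{\hat s,\xi}$ from below by a positive constant, uniformly over $\M_K$.

\emph{Case (i).} There are $\eta_0>0$ and $t_1<T$ such that the event
\[
J=\{|\Pi\eta_t|\ge\eta_0\text{ for a.e. }t\in[t_1,T]\}
\]
has positive probability. Put $\alpha_0=\Phi\eta_0^2/(4\Gamma^2)$ and $G=\{\PP(J|\mathcal F_{t_0})\ge1/2\}$, where $t_0=T-\tau>t_1$. Brownian martingales are continuous, so $\PP(G)>0$ for small $\tau$.

The map $\Pi$ is Lipschitz and $\eta,\hat Z$ are bounded. Hence \eqref{e:mae} gives
\[
\hat\alpha\ge\frac{\Phi|\Pi\eta|^2}{2\Gamma^2}-C|\hat Z|\ge2\alpha_0\mathbf 1_J-C|\hat Z|\qquad\text{a.e. on }[t_0,T].
\]
By \eqref{e:Zsmall} and Lemma~\ref{l:end}, we can fix a small $\tau$ and a number $c_0>0$ such that
\[
Y_{t_0}^{s^\lambda,\xi}-Y_{t_0}^{\hat s,\xi}\ge c_0\mathbf 1_G\qquad\text{for all }\xi\in\M_K .
\]
The two strategies agree on $[0,t_0]$. So Lemma~\ref{l:lin}(i) and \eqref{e:lin} give
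\begin{equation}\label{e:back}
Y_0^{s^\lambda,\xi}-Y_0^{\hat s,\xi}\ge c_0e^{-CT}\,\PP^b(G),
\end{equation}
where $C$ and $\E\int_0^T|b|^2\dd t$ are bounded uniformly in $\xi$. Lemma~\ref{l:lin}(ii) completes this case.

\emph{Case (ii).} Take $v=\hat\vartheta$, $t_0=0$ and $\varepsilon$ with $\varepsilon(1+4/\Phi)\le1/2$. Let $A$ be given by Lemma~\ref{l:key} and set $\lambda_t=\iota(e^{At}-1)$, with $\iota>0$ small. Then $\dot\lambda\ge A\lambda$. Since $|\hat\vartheta|^2=2\hat\alpha/\Phi$, we obtain $\ell\ge\frac12\lambda\hat\alpha-C\iota^2$. Therefore
\[
Y_0^{s^\lambda,\xi}-Y_0^{\hat s,\xi}\ \ge\ \frac\iota2e^{-AT}\,\E^bQ-CT\iota^2,\qquad Q=\int_0^T(e^{At}-1)\hat\alpha_t\,\dd t .
\]
The variable $Q$ is bounded, non-negative and not a.s.\ zero. By Lemma~\ref{l:lin}(ii), $\E^bQ$ has a positive lower bound that is uniform in $\xi$. It suffices to take $\iota$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:const}]
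Let $y^*$ solve $-\dot y^*=\Psi(y^*)+r+\frac\gamma2|\hat\pi|^2$ with $y^*(T)=0$, and put $k^*=\delta^\psi e^{(1-\psi)y^*}$. The pair $s^*=(k^*,\hat\pi)$ maximises $g(\cdot,\cdot,\hat\xi,y^*,0)$. By Lemma~\ref{l:lin}(i), it is optimal in the model $\hat\xi$, with utility $xe^{y^*(0)}$. If $\psi=1$ or $\hat\alpha=0$, then $s^*=\hat s$, and so $\Eff(\M_K)\ge\Eff(\{\hat\xi\})=1$.

Now let $\psi\ne1$ and $\hat\alpha>0$. Put
\[
c_*=\frac16\psi\rho^2\delta^\psi\hat\alpha^2=\frac{(\psi-1)^2}{6\psi}\delta^\psi\hat\alpha^2 .
\]
Lemma~\ref{l:end}, with $\alpha_0=\hat\alpha$ and $G$ the sure event, gives a gain of at least $c_*\tau^3-o(\tau^3)$ at time $T-\tau$, uniformly over $\M_K$. For fixed $T$, domination follows as in \eqref{e:back}. Taking instead $\tau=T\to0$ gives
\[
-\log\Eff(\M_K)\ge c_*T^3-o(T^3).
\]

For the opposite bound, the equations for $\hat Y$ and $y^*$ give
\[
w_t:=\log(\hat k_t/k_t^*)=(1-\psi)\hat\alpha\,(T-t)+O(T^2).
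\]
By Taylor's formula,
\[
g(s^*,\hat\xi,y^*,0)-g(\hat s,\hat\xi,y^*,0)=k^*\Big(e^w-1-\frac{e^{\rho w}-1}\rho\Big)=\frac{\delta^\psi}{2\psi}w^2+O(T^3).
\]
Lemma~\ref{l:lin}(i) then yields $-\log\Eff(\{\hat\xi\})=y^*(0)-Y_0^{\hat s,\hat\xi}=c_*T^3+O(T^4)$. Since $\Eff(\{\hat\xi\})\le\Eff(\M_K)$, this proves \eqref{e:short}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:maxmin}]
Efficiency increases with $K$. So, by Theorem~\ref{t:const}, statement (i) says that $\alpha(\hat\xi)=0$ for every $\eta$. This follows from (ii), because $\alpha(\hat\xi)<\infty$.

Conversely, let $\xi$ lie in the relative interior of $\{\alpha<\infty\}$ and choose $\pi\in\partial\alpha(\xi)$. For $\eta=\xi+\gamma\pi$ we have $\hat\xi=\xi$, so (i) gives $\alpha(\xi)=0$. The relative interior is dense in $\{\alpha<\infty\}$, and lower semicontinuity gives (ii).
\end{proof}

\section{Proof of Theorem \ref{t:long} and Proposition \ref{p:path}}\label{a:C}

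In this appendix the market is constant, and $U^\xi(c)$ denotes the time-zero utility of a plan $c$ in the model $\xi$. The sum of two plans is a plan: its payout rate and exposure are wealth-weighted averages, and the costs add. For $u\in\R^d$ put
\[
S^u_t=\exp\big((r+u\cdot\eta-\tfrac12|u|^2)t+u\cdot B_t\big).
\]
The process $S^u$ is a plan of cost $1+T$, with wealth $(1+T-t)S_t^u$ and exposure $u$.

\begin{lemm}\label{l:plans}
Let $\psi>1$, let $\xi$ be a model, and let $c,c^1,c^2$ be plans.
\begin{itemize}
\item[(i)] If $c\le c^1$, then $U^\xi(c)\le U^\xi(c^1)$.
\item[(ii)] If $\gamma<1$ and $c\le c^1+c^2$, then $U^\xi(c)^q\le U^\xi(c^1)^q+U^\xi(c^2)^q$, where $q=\min(p,\rho)$.
\item[(iii)] Suppose $c$ has constant exposure $u$ and a deterministic payout rate, so that $c_t=f(t)S_t^u$ with $f$ deterministic. If $\xi$ is deterministic, or if $u=0$, then
\[
U^\xi(c)^\rho=\int_{[0,T]}\big(f(t)\sigma^u_t\big)^\rho\mu(\dd t),\qquad
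\sigma_t^u=\exp\Big(\big(r-\beta+u\cdot\eta-\tfrac\gamma2|u|^2\big)t-u\cdot\int_0^t\xi_s\dd s\Big).
\]
\end{itemize}
\end{lemm}
\begin{proof}
(i) Let $(U,\vartheta)$ and $(U^i,\vartheta^i)$ solve \eqref{e:U} for $c$ and $c^i$, with $a=0$. The process $D=\log(U^1/U)$ satisfies the equation of Lemma~\ref{l:lin}(i) with $R=\kappa\log(c^1/c)\ge0$ and $b=\frac p2(\vartheta+\vartheta^1)-\xi$. Here $\kappa$ is a difference quotient of $F$, and it is bounded because $\log(c/U)$ and $\log(c^1/U^1)$ are. Since $D_T\ge0$, we get $D_0\ge0$.

(ii) Put $U^*=((U^1)^q+(U^2)^q)^{1/q}$ and $c^*=((c^1)^q+(c^2)^q)^{1/q}$. As $0<q<1$, we have $c^*\ge c$. Let $w_i=(U^i/U^*)^q$ and $\vartheta^*=\sum_iw_i\vartheta^i$. It\^o's formula gives
\[
\dd\log U^*=-\Big[\sum_iw_iF\Big(\log\frac{c^i}{U^i}\Big)+\frac p2|\vartheta^*|^2+\frac{p-q}2\sum_iw_i|\vartheta^i-\vartheta^*|^2\Big]\dd t+\vartheta^*\cdot\dd B^\xi .
\]
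We have $\sum_iw_i(c^i/U^i)^q=(c^*/U^*)^q$, so $\log(c^*/U^*)$ is bounded. Since $\rho\ge q$, Jensen's inequality shows that the first sum is at least $F(\log(c^*/U^*))$. Thus $U^*$ solves \eqref{e:U} for $c^*$ with some non-negative process $a$. The argument for (i) applies with $a$ added to $R$, and gives $U_0\le U_0^*$.

(iii) Here $Z=0$, and \eqref{e:Y} is a linear ordinary differential equation for $e^{\rho Y}$:
\[
-\frac{\dd}{\dd t}e^{\rho Y}=\delta k^\rho+\rho\Big(r-\beta+u\cdot(\eta-\xi)-\frac\gamma2|u|^2-k\Big)e^{\rho Y}.
\]
Solving it gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:long}]
Constants in this proof depend on neither $T$ nor $\xi$. Write $\hat c_t=x\hat f(t)S_t^{\hat\pi}$, where $\hat f(t)=\hat k_te^{-\int_0^t\hat k}$ for $t<T$ and $\hat f(T)=e^{-\int_0^T\hat k}$. If $\beta<\hat m$, then $c_1=(\psi-1)(\hat m-\beta)$ is positive, and \eqref{e:expl} gives
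\begin{equation}\label{e:hoard}
\hat k_t\le\delta^\psi e^{-c_1(T-t)},\qquad\hat f(t)\le Ce^{-c_1(T-t)} .
\end{equation}

\emph{Step 1: the upper bounds.} In case (a), put $j=\gamma$ and let $\sigma^u$ be as in Lemma~\ref{l:plans}(iii). In case (b), put $j=1$ and $\sigma_t^u=e^{-\beta t}S_t^u$. In both cases $\log\sigma_t^u$ is $(r-\beta-\frac j2|u|^2)t$ plus a term that is linear in $u$. Since $\hat\pi=\eta/\Gamma$, the hypothesis says that $a_0:=\beta-r-\frac j2|\hat\pi|^2$ is positive. Set
\[
n=\frac{a_0}{j|\hat\pi|^2},\qquad\pi'=(1+n)\hat\pi,\qquad c_2=\frac{na_0}{2(1+n)} .
\]
The linear terms cancel in
\[
\log\sigma_t^{\pi'}-(1+n)\log\sigma_t^{\hat\pi}=n\Big(a_0-\frac{jn|\hat\pi|^2}2\Big)t=(1+n)c_2t .
\]
Hence $\sigma_t^{\pi'}=(e^{c_2t}\sigma_t^{\hat\pi})^{1+n}$, and so $e^{c_2t}\sigma_t^{\hat\pi}\le1+\sigma_t^{\pi'}$. With $c_3=\min(c_1,c_2)$, inequality \eqref{e:hoard} yields
\[
\hat f(t)\sigma_t^{\hat\pi}\le Ce^{-c_3T}\big(1+\sigma_t^{\pi'}\big),\qquad0\le t\le T .
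\]
In case (a), we insert this into Lemma~\ref{l:plans}(iii). In case (b), it reads $\hat c_t\le Cxe^{-c_3T}(e^{\beta t}+S_t^{\pi'})$, and we use Lemma~\ref{l:plans}(ii); the riskless plan $e^{\beta t}$ has utility $(1+\delta T)^{1/\rho}$. In both cases,
\[
U^\xi(\hat c)\le Cxe^{-c_3T}\max\big\{(1+\delta T)^{1/\rho},\,U^\xi(S^{\pi'})\big\}.
\]
The riskless plan $S^0$ satisfies $U^\xi(S^0)^\rho=\int e^{\rho(r-\beta)t}\mu(\dd t)$, which is bounded away from zero uniformly in $T$. By Lemma~\ref{l:plans}(i), it follows that
\[
U^\xi(\hat c)\le Cx(1+T)^{1/\rho}e^{-c_3T}\,U^\xi(S^0+S^{\pi'}).
\]
The plan $S^0+S^{\pi'}$ does not depend on $\xi$ and costs $2(1+T)$. The efficiency is therefore at most $C(1+T)^{1+1/\rho}e^{-c_3T}$.

\emph{Step 2: the lower bound in (a).} By the proof of Theorem~\ref{t:const}, the optimal utility in the model $\hat\xi$ is $xP_{m_*}(0)^{1/(\psi-1)}$. Lemma~\ref{l:plans}(iii) then gives
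\[
\Eff(\M_{\det})\ge\Eff(\{\hat\xi\})=P_{m_*}(0)^{-1/(\psi-1)}\Big(\int_{[0,T]}\big(\hat f(t)e^{(m_*-\beta)t}\big)^\rho\mu(\dd t)\Big)^{1/\rho}.
\]
If $\beta>\hat m$, then $P_{m_*}$, $P_{\hat m}$ and $\hat k$ are bounded above and away from zero, uniformly in $t$ and $T$. The right-hand side is then bounded away from zero. If $\beta<m_*$, then $P_{m_*}(0)^{1/(\psi-1)}\le Ce^{(m_*-\beta)T}$, and $\hat f(T)\ge e^{-\delta^\psi/c_1}$ by \eqref{e:hoard}. The mass of $\mu$ at $T$ alone now gives a positive lower bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:path}]
Here $\rho=p$. Let $\hat X$ be the wealth of $\hat s$ and put $D_t=H_te^{\delta t}\hat X_t^\gamma e^{-p\hat Y_t}$. We have $\eta=\Gamma\hat\pi$ and $-p\,\dd\hat Y/\dd t=\gamma\hat k-\delta+p\hat m$. It\^o's formula therefore gives
\begin{equation}\label{e:D}
\dd D_t=D_t\big(p\hat\alpha\,\dd t-\hat\xi\cdot\dd B_t\big).
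\end{equation}
Put $u_t=e^{-\delta t}c_t^p$ and $\hat u_t=e^{-\delta t}\hat c_t^{\,p}$. By \eqref{e:foc}, $H_t=\delta D_te^{-\delta t}\hat c_t^{-\gamma}$ for $t<T$, and $H_T=D_Te^{-\delta T}\hat c_T^{-\gamma}$. So the cost of $c$ is
\begin{equation}\label{e:cost}
\E\int_{[0,T]}D_t\,\hat u_t\,(u_t/\hat u_t)^{1/p}\,\mu(\dd t),
\end{equation}
and it equals $x$ for $c=\hat c$.

Let $\gamma<1$, so that $p>0$. Put $I=\delta\int_0^T\hat u_t\dd t$ and define
\[
u_t=(1+\epsilon)\hat u_t\quad(t<T),\qquad u_T=\hat u_T-\min(\epsilon I,\hat u_T/2).
\]
Then $\int u\,\dd\mu\ge\int\hat u\,\dd\mu$ on every path. By dominated convergence and \eqref{e:D}, the right derivative of \eqref{e:cost} at $\epsilon=0$ is
\[
\frac\delta p\,\E\int_0^T(D_t-D_T)\hat u_t\,\dd t=\frac\delta p\,\E\int_0^TD_t\hat u_t\big(1-e^{p\hat\alpha(T-t)}\big)\dd t<0 .
\]
A small $\epsilon>0$ gives the required competitor.

Let $\gamma>1$, so that $p<0$, and suppose that $c$ satisfies the pathwise inequality. Put $w_t=\int_{[0,t]}(\hat u-u)\,\dd\mu$. Then $w_T\ge0$, and the total variation of $w$ is at most $2\int\hat u\,\dd\mu$, which has all moments. For $t<T$,
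\[
w_t\ge-\int_{(t,T]}\hat u\,\dd\mu .
\]
The last integral is $\hat u_t$ times a variable that is independent of $\mathcal F_t$. This variable has essential infimum zero, because $\hat\pi\ne0$ and Wiener measure has full support. Hence $w_t\ge0$ a.s. The function $y\mapsto y^{1/p}$ is convex, so \eqref{e:cost} and \eqref{e:D} show that the cost of $c$ exceeds $x$ by at least
\[
\frac1{|p|}\,\E\int_{[0,T]}D_t\,\dd w_t=\frac1{|p|}\,\E[D_Tw_T]+\hat\alpha\,\E\int_0^TD_tw_t\,\dd t\ \ge\ 0 .\qedhere
\]
\end{proof}

\end{document}
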